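# Iteration Bounds for the LP Dual Active Set Algorithm and Their Application to Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager proved that the LP Dual Active Set Algorithm (LPDASA) terminates finitely. We show that the same algorithm, without line search, takes a strongly polynomial number of iterations when each column of the constraint matrix has at most two nonzero entries, of equal magnitude. This includes all minimum cost flow problems. The starting point may be any multiplier with finite dual value. For arbitrary matrices we bound the iterations in terms of the dimensions and a condition number $\chi$ of the matrix, and we give a version with a modified subiteration for which the bound is polynomial in these quantities. On networks, the iteration count can become exponential if the subiterations are omitted or if one equation is rescaled.

**Keywords:** dual active set algorithm, linear programming, minimum cost flow, strongly polynomial bound, majorization

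## 1. Introduction

In [10, 11] Hager develops the LP Dual Active Set Algorithm (LPDASA) for the problem

$$\min\ c^{\mathsf T}x\quad\text{subject to } Ax=b,\ \ l\le x\le u, \tag{1}$$

where $A$ is $m\times n$. An iteration solves one bound constrained least squares problem, takes a steepest ascent step for the dual function, and continues along orthogonal projections of the residual until the projection vanishes. By [11, Theorem 2], the algorithm solves (1) or detects infeasibility in finitely many iterations. The proof shows that no pattern of active bounds recurs, which gives a bound of order $3^n$. A proximal implementation appears in [4]. We know of no earlier polynomial bound for the LPDASA, even for networks.

Let $q$ be the number of variables with two finite bounds. We call $A$ a *signed incidence matrix* if each column has either one nonzero entry, or two nonzero entries of equal magnitude. Such matrices arise in minimum cost flow, transportation, and fractional matching problems. Assuming exact arithmetic and a finite initial dual value, we prove the following.

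- For signed incidence matrices, the unmodified LPDASA stops within $O((q+1)(q+m)m^2\log(2mn))$ iterations, for all $b,c,l,u$ (Theorem 1). In standard form this is $O(m^3\log(2mn))$.
- For every $A$, it stops within $O((q+1)^2(q+m)\chi^{2m}\log(2n\chi))$ iterations, where $\chi$ depends only on $A$. A one-sided subiteration replaces $\chi^{2m}$ by $\chi^2$, which makes the iteration count strongly polynomial for totally unimodular matrices (Theorem 2).
- Both the subiterations and the equal magnitude hypothesis are needed in Theorem 1. Without either one, there are exponential examples (Theorems 3 and 4).

We next compare these results with work on related methods. Steepest ascent with a least squares direction underlies the gravitational method [3] and the least-squares primal-dual algorithm [1], which is specialized to networks in [9]. Exponential examples for gravitational methods on general linear programs are given in [15].

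The closest upper bound that we know is due to Fujishige, Kitahara, and Végh [8]. They alternate first-order steps with projections, and obtain a bound polynomial in the dimensions and a circuit imbalance measure. That bound concerns nonnegative least squares, with no cost vector and no upper bounds. Here the least squares problem is a subproblem, and we count the iterations needed to optimize (1). For unrestricted matrices, the methods of Wolfe and of Lawson and Hanson are exponential [5].

Minimum cost flow has long been solvable in strongly polynomial time [16, 18]. A strongly polynomial algorithm for general linear programming was announced by OpenAI in 2026; see [13] for an account and an improvement. We do not claim a faster running time for either problem. Our results concern the LPDASA, which uses no scaling, rounding, or perturbation.

Several tools are borrowed. The passage from geometric convergence to termination follows the proximity and abundant variable arguments of [8, 16, 18]. Lemma 5 is a form of the least majorization property of flows [7, 12, 20]. Following a curve of sorted partial sums is the technique that Lovász and Simonovits introduced for Markov chains [14]. The new ingredient is Lemma 4: in a single iteration, the projections find an improving column across *every* level cut of the residual.

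## 2. LP dual active set algorithm

We allow $-\infty\le l_i<u_i\le+\infty$, and we assume that no column $A_i$ of $A$ is zero. The norm $\|\cdot\|$ is Euclidean. The reduced cost and the dual function are

$$s(\lambda)=c-A^{\mathsf T}\lambda,\qquad \mathcal L(\lambda)=b^{\mathsf T}\lambda+\inf_{l\le x\le u}s(\lambda)^{\mathsf T}x .$$

When $\mathcal L(\lambda)$ is finite, the infimum is attained on the set

$$X(\lambda)=\{x:\ l\le x\le u,\ \ x_i=l_i\text{ if }s_i(\lambda)>0,\ \ x_i=u_i\text{ if }s_i(\lambda)<0\}.$$

Throughout, $\mathcal L(\lambda_0)$ is assumed finite. This holds for every $\lambda_0$ when all bounds are finite, as in [11, Theorem 2].

**LP Dual Active Set Algorithm**

- *Convergence test*: Let $z_k$ minimize $\|b-Ax\|$ over $x\in X(\lambda_k)$, and put $g_k=b-Az_k$. If $g_k=0$, stop: $z_k$ is optimal.
- *Dual initialization*: Put $j=0$, $\nu_0=\lambda_k$, and $F_0=\{i: s_i(\lambda_k)=0,\ A_i^{\mathsf T}g_k=0\}$.
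- *Dual subiteration*: Let $p_j$ be the orthogonal projection of $g_k$ onto the null space of $A_{F_j}^{\mathsf T}$. If $p_j=0$, put $\lambda_{k+1}=\nu_j$, increment $k$, and return to the convergence test.
- *Step*: Let $\bar t$ be the least $t>0$ at which $s_i(\nu_j+tp_j)=0$ for some $i\notin F_j$. If there is none, stop: (1) is infeasible. Otherwise put $\nu_{j+1}=\nu_j+\bar tp_j$.
- *Constraint deletion*: Put $F_{j+1}=F_j\cup\{i:s_i(\nu_{j+1})=0\}$, increment $j$, and return to the subiteration.

*Remark 1.* This is the algorithm of [11, Theorem 2] with the subiterates renumbered. Since $p_0=g_k$, our step $0$ is the step that [11] places in the convergence test. By the number of iterations we mean the number of convergence tests. Iteration $k$ is *complete* if it produces $\lambda_{k+1}$.

*Remark 2.* The vector $g_k$ is unique, so the dual iterates do not depend on the choice of $z_k$. They are also unchanged by positive scalings of the variables. In the proofs of Sections 2 and 3 we therefore take $\|A_i\|=1$ for all $i$.

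*Remark 3.* If $q=0$, the dual function increases up to $\bar t$ (see Lemma 1) and is $-\infty$ beyond it. In that case our results also cover the line search version in [11]. We prove no upper bound for the line search version when $q>0$.

**Theorem 1.** *If $A$ is a signed incidence matrix and $\mathcal L(\lambda_0)$ is finite, then the LPDASA solves (1) or determines that it is infeasible in at most*

$$(q+1)(q+m+1)\left\lceil m^2\ln(6m^3n)\right\rceil$$

*iterations, each containing at most $m$ steps.*

The proof uses six lemmas. The first three hold for every $A$.

Write $z_{ki}$ for component $i$ of $z_k$. For each $i$ with $s_i(\lambda_k)=0$, the optimality conditions in the convergence test are

$$A_i^{\mathsf T}g_k>0\ \Rightarrow\ z_{ki}=u_i,\qquad A_i^{\mathsf T}g_k<0\ \Rightarrow\ z_{ki}=l_i. \tag{2}$$

Consequently, for any $i$ with $A_i^{\mathsf T}g_k\ne0$, the value $z_{ki}$ is a finite bound that does not depend on the choice of $z_k$. We call such an index *held* in iteration $k$ if it satisfies (2), and *improving* otherwise. An improving index is *captured* if iteration $k$ is complete and $s_i(\lambda_{k+1})=0$.

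**Lemma 1.** *Both stopping conclusions are correct, and an iteration has at most $m$ steps. Each $i\in F_{j+1}\setminus F_j$ satisfies*

$$A_i^{\mathsf T}p_j>0\text{ and }z_{ki}=l_i,\qquad\text{or}\qquad A_i^{\mathsf T}p_j<0\text{ and }z_{ki}=u_i. \tag{3}$$

*If iteration $k$ is complete, then $z_k\in X(\lambda_{k+1})$ and*

$$\|g_k-g_{k+1}\|^2\le\|g_k\|^2-\|g_{k+1}\|^2. \tag{4}$$

**Proof:** Suppose that $z_k\in X(\nu_j)$, and consider $s_i(\nu_j+tp_j)$ for $0\le t\le\bar t$, where $\bar t=\infty$ if it does not exist. If $i\in F_j$, this quantity remains zero. If $s_i(\nu_j)\ne0$, it never takes the opposite sign. In the remaining case $j=0$, and it equals $-tA_i^{\mathsf T}g_k$, whose sign is compatible with $z_{ki}$ by (2). Hence $z_k\in X(\nu_j+tp_j)$, and

$$\mathcal L(\nu_j+tp_j)=\mathcal L(\nu_j)+t\,g_k^{\mathsf T}p_j=\mathcal L(\nu_j)+t\|p_j\|^2 .$$

If $\bar t=\infty$, weak duality shows that (1) is infeasible. If $g_k=0$, then $z_k$ is feasible with cost $\mathcal L(\lambda_k)$, so it is optimal.

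For $i\notin F_j$, the affine function $t\mapsto s_i(\nu_j+tp_j)$ is not identically zero. If it vanishes at $\bar t$, then $s_i(\nu_j)=\bar tA_i^{\mathsf T}p_j\ne0$, which gives (3). In particular, every step increases the rank of $A_{F_j}$, so there are at most $m$ steps.

Finally, $g_{k+1}$ is the point of least norm in the convex set $b-AX(\lambda_{k+1})$, which contains $g_k$. Thus $g_{k+1}^{\mathsf T}(g_k-g_{k+1})\ge0$, and this is (4). □

A captured variable may reduce the residual very little, because its two bounds may be close together. The next lemma deals with this difficulty.

**Lemma 2.** *Suppose that an index $i_\tau$ is captured in iteration $\tau$ for each $\tau=k,\dots,k+q$. Then there exist $k\le\tau<\sigma\le k+q+1$ such that*

$$(A_{i_\tau}^{\mathsf T}g_\tau)(A_{i_\tau}^{\mathsf T}g_\sigma)\le0 .$$

**Proof:** Suppose not. Fix $\tau$, write $i=i_\tau$, and assume by symmetry that $A_i^{\mathsf T}g_\sigma>0$ for $\tau\le\sigma\le k+q+1$. Then $z_{\tau i}=l_i$ since $i$ is improving, and $z_{\tau+1,i}=u_i$ by (2). So both bounds of $i$ are finite.

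If $z_{\sigma i}=u_i$ with $\tau<\sigma\le k+q$, then $z_{\sigma+1,i}=u_i$ as well. When $s_i(\lambda_{\sigma+1})=0$ this follows from (2). Otherwise it follows because $z_\sigma$ and $z_{\sigma+1}$ both lie in $X(\lambda_{\sigma+1})$. Thus $i$ is held in iterations $\tau+1,\dots,k+q$. The indices $i_k,\dots,i_{k+q}$ are therefore distinct, contradicting the definition of $q$. □

Define the condition number

$$\chi=\max\left\{\frac{\sum_i|w_i|\,\|A_i\|}{\|Aw\|}:\ w\ne0,\ \text{the columns }A_i\text{ with }w_i\ne0\text{ are linearly independent}\right\}.$$

It is finite, at least $1$, and invariant under column scaling. Up to a factor $m$, it is the reciprocal of the distance parameter $\delta$ of [2].

**Lemma 3.** *Let $T$ be a positive integer such that $\|g_{k+T}\|\le\|g_k\|/(4n\chi)$ whenever $g_{k+T}$ is generated. Then there are at most $(q+m+1)T$ iterations.*

**Proof:** By Remark 2, we may take $z_k$ to be the point of least norm in $S_k=\{x\in X(\lambda_k):Ax=b-g_k\}$. We first show that

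$$\|z_\sigma-z_\tau\|_1\le\chi\|g_\sigma-g_\tau\|\quad\text{for all }\sigma,\tau. \tag{5}$$

Put $d=z_\sigma-z_\tau$. Say that $y$ conforms to $d$ if $y_id_i>0$ whenever $y_i\ne0$. Suppose that $y\neq0$ conforms to $d$ and $Ay=0$. For small $\epsilon>0$, both $z_\tau+\epsilon y$ and $z_\sigma-\epsilon y$ satisfy the bounds. Hence

$$0\le s(\lambda_\tau)^{\mathsf T}y=c^{\mathsf T}y=s(\lambda_\sigma)^{\mathsf T}y\le0,$$

and these two points lie in $S_\tau$ and $S_\sigma$, respectively. Minimality of the norms gives $y^{\mathsf T}z_\tau\ge0\ge y^{\mathsf T}z_\sigma$, contradicting $y^{\mathsf T}d>0$.

It follows that the polyhedron of conforming vectors $y$ with $Ay=Ad$ is bounded. Each of its vertices is supported on linearly independent columns, and so has 1-norm at most $\chi\|Ad\|$. Since $d$ is a convex combination of these vertices, (5) holds.

Now suppose that $g_{(q+m+1)T}$ is generated, and let $k\in\{0,T,\dots,(q+m)T\}$. Then

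$$g_k^{\mathsf T}A(z_{k+T}-z_k)=g_k^{\mathsf T}(g_k-g_{k+T})\ge\tfrac34\|g_k\|^2>0 .$$

So we can select an index $i$ with $A_i^{\mathsf T}g_k\ne0$ and $|z_{k+T,i}-z_{ki}|\ge3\|g_k\|/(4n)$. For $\sigma\ge k+T$, relations (4) and (5) give

$$|z_{\sigma i}-z_{k+T,i}|\le2\chi\|g_{k+T}\|\le\|g_k\|/(2n).$$

Thus variable $i$, which is at a bound in iteration $k$, abandons that bound permanently from iteration $k+T$ on.

Of these $q+m+1$ selections, at most $q$ leave their variable with a finite bound not yet abandoned. After each of the others, the variable stays strictly between its bounds, so $A_i^{\mathsf T}g_\sigma=0$ for all $\sigma\ge k+T$, while $A_i^{\mathsf T}g_k\ne0$. This triangular pattern makes the corresponding columns linearly independent. There are at least $m+1$ of them, which is impossible. □

For the rest of this section, $A$ is a signed incidence matrix. For $\theta\ge0$, let $\phi_\theta(t)$ be the sign of $t$ if $|t|>\theta$, and zero otherwise. We apply $\phi_\theta$ to vectors componentwise. For every $y\in\mathbf R^m$,

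$$A_i^{\mathsf T}\phi_\theta(y)\ne0\quad\Rightarrow\quad (A_i^{\mathsf T}\phi_\theta(y))(A_i^{\mathsf T}y)>0. \tag{6}$$

Indeed, up to a common positive factor, $A_i^{\mathsf T}y=\alpha-\beta$ and $A_i^{\mathsf T}\phi_\theta(y)=\phi_\theta(\alpha)-\phi_\theta(\beta)$, where each of $\alpha,\beta$ is zero or plus or minus a component of $y$. Here we used that $\phi_\theta$ is odd, and (6) follows because it is nondecreasing.

**Lemma 4.** *If iteration $k$ is complete and $h=\phi_\theta(g_k)\ne0$, then some index $i$ with $A_i^{\mathsf T}h\ne0$ is captured in iteration $k$.*

**Proof:** The set $C=\{y:\phi_\theta(y)=h\}$ is a product of intervals. It contains $g_k$ and does not contain $0$. We claim that

$$A_{F_j}^{\mathsf T}h=0\quad\Rightarrow\quad p_j\in C. \tag{7}$$

The reflection in the hyperplane orthogonal to a column of $A$ is a signed permutation matrix. The reflections for $i\in F_j$ therefore generate a finite group $G$ of signed permutations, whose common fixed space is the null space of $A_{F_j}^{\mathsf T}$. The average of a finite orthogonal group is the orthogonal projection onto its fixed space, so

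$$p_j=\frac1{|G|}\sum_{R\in G}Rg_k .$$

If $A_{F_j}^{\mathsf T}h=0$, then $\phi_\theta(Rg_k)=R\phi_\theta(g_k)=Rh=h$ for each $R\in G$. Since $C$ is convex, (7) follows.

By (6), $A_{F_0}^{\mathsf T}h=0$. The last projection is zero, so by (7) the last set $F_j$ does not have this property. Hence there are $j$ and $i\in F_{j+1}\setminus F_j$ with $A_{F_j}^{\mathsf T}h=0$ and $A_i^{\mathsf T}h\ne0$. Both $p_j$ and $g_k$ lie in $C$, so by (6), $A_i^{\mathsf T}p_j$ and $A_i^{\mathsf T}g_k$ have the same nonzero sign. By (3), $i$ is improving. Its reduced cost stays zero for the rest of the iteration, so it is captured. □

For $1\le j\le m$, let $f_j(y)$ be the sum of the $j$ largest of $|y_1|,\dots,|y_m|$. Put $f_0=0$ and $f_{m+1}=f_{m-1}$. All these functions are convex.

**Lemma 5.** *If $y$ lies on the segment $[g_k,g_{k+1}]$, then $f_j(g_{k+1})\le f_j(y)\le f_j(g_k)$ for all $j$.*

**Proof:** By Lemma 1, $y=b-Ax$ for some $x\in X(\lambda_{k+1})$. The convex function $\Phi_\theta(y)=\sum_v\max\{|y_v|-\theta,0\}$ has the subgradient $h=\phi_\theta(g_{k+1})$ at $g_{k+1}$. Therefore

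$$\Phi_\theta(y)-\Phi_\theta(g_{k+1})\ge\sum_i(A_i^{\mathsf T}h)(z_{k+1,i}-x_i).$$

Terms with $s_i(\lambda_{k+1})\ne0$ vanish, and the others are nonnegative by (2) and (6). Since $f_j=\min_{\theta\ge0}(j\theta+\Phi_\theta)$ for $1\le j\le m$, we obtain the first inequality. In particular $f_j(g_{k+1})\le f_j(g_k)$, and convexity gives the second. □

**Lemma 6.** *If $g_{k+q+1}$ is generated, then*

$$f_j(g_{k+q+1})\le\tfrac12\big(f_{j-1}(g_k)+f_{j+1}(g_k)\big),\qquad1\le j\le m. \tag{8}$$

**Proof:** Suppose that (8) fails for some $j$. Let $\Gamma$ be the polygonal path through $g_k,g_{k+1},\dots,g_{k+q+1}$. By Lemma 5,

$$2f_j(y)>f_{j-1}(y)+f_{j+1}(y)\quad\text{for all }y\in\Gamma .$$

This says that the $j$-th largest magnitude in $y$ strictly exceeds the next one, where the next one is taken to be zero if $j=m$. Let $h(y)$ record the signs of the $j$ components of largest magnitude, with zeros elsewhere. Because of the strict gap, $h(y)$ is locally constant on $\Gamma$, and so it equals a fixed vector $h\ne0$.

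Each vertex $g_\tau$ of $\Gamma$ thus satisfies $\phi_\theta(g_\tau)=h$ for some $\theta$ depending on $\tau$. By Lemma 4, each iteration $\tau=k,\dots,k+q$ captures an index $i_\tau$ with $A_{i_\tau}^{\mathsf T}h\ne0$. By (6), $A_{i_\tau}^{\mathsf T}g_\sigma$ has the sign of $A_{i_\tau}^{\mathsf T}h$ for all $k\le\sigma\le k+q+1$. This contradicts Lemma 2. □

**Proof of Theorem 1:** Put $\omega=\pi/(2m)$. For $0\le j\le m$ we have $f_j(g_k)\le j\|g_k\|\le m\|g_k\|\sin j\omega$. Also,

$$\sin(j-1)\omega+\sin(j+1)\omega=2\cos\omega\,\sin j\omega,\qquad\sin(m+1)\omega=\sin(m-1)\omega .$$

Induction on $N$ using (8) gives $f_j(g_{k+N(q+1)})\le m\|g_k\|\cos^N\!\omega\,\sin j\omega$. Take $j=m$, and note that $\cos\omega\le e^{-\omega^2/2}\le e^{-1/m^2}$. This yields

$$\|g_{k+N(q+1)}\|\le m\,e^{-N/m^2}\|g_k\| . \tag{9}$$

It remains to estimate $\chi$. Let $w$ be supported on independent columns, and let $w_i\ne0$. Choose $y$ orthogonal to the other columns in the support, with $A_i^{\mathsf T}y>0$. Since $y=\int_0^\infty\phi_\theta(y)\,d\theta$, some $h=\phi_\theta(y)$ has $A_i^{\mathsf T}h>0$. As $h\in\{0,\pm1\}^m$ and $\|A_i\|=1$, in fact $A_i^{\mathsf T}h\ge1/\sqrt2$. By (6), $h$ is orthogonal to the other columns in the support. Hence $|w_i|/\sqrt2\le|h^{\mathsf T}Aw|\le\sqrt m\,\|Aw\|$, and

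$$\chi\le\sqrt2\,m^{3/2}. \tag{10}$$

For $N=\lceil m^2\ln(6m^3n)\rceil$, the factor in (9) is at most $1/(6m^2n)\le1/(4n\chi)$. Apply Lemma 3 with $T=N(q+1)$. □

*Remark 4.* For minimum cost flow, the running time is strongly polynomial as well. Join a new node to every node by an arc that carries the residual there, at a cost equal to its square. The convergence test becomes a flow problem with separable convex quadratic cost, which is solvable in strongly polynomial time [19]. For rational data, each $p_j$ has polynomial encoding length, since it is the projection of $b-\sum_{i\notin F_j}A_iz_{ki}$ and these $z_{ki}$ are bounds. Each step therefore adds only polynomially many bits to the dual iterate, written over a common denominator.

## 3. General constraint matrices

Without (6), an iteration may spend its steps fixing the reduced costs of held indices at zero. The following version lets those reduced costs move away from zero again.

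**LP Dual Active Set Algorithm (with one-sided subiteration)**

- *Dual subiteration*: Let $p_j$ be the orthogonal projection of $g_k$ onto the cone $K_j$ of all $p$ satisfying

$$\begin{aligned}(A_i^{\mathsf T}g_k)(A_i^{\mathsf T}p)&\ge0&&\text{for held }i\in F_j,\\ A_i^{\mathsf T}p&=0&&\text{for all other }i\in F_j .\end{aligned}$$

- The test $p_j=0$ and all other instructions are as in Section 2.

*Remark 5.* Each direction now requires a sign constrained least squares problem. We still have $p_0=g_k$ and $g_k^{\mathsf T}p_j=\|p_j\|^2$. For held $i\in F_j$, the reduced cost is nondecreasing along $p_j$ if $z_{ki}=l_i$, and nonincreasing if $z_{ki}=u_i$. Hence the proof of Lemma 1 applies, except that the number of steps is bounded by $n$, because $F_j$ grows at each step. Remark 2 and Lemmas 2 and 3 remain valid with the same proofs.

**Theorem 2.** *Let $A$ be arbitrary and let $\mathcal L(\lambda_0)$ be finite. Put $\rho=\chi^m$ for the original LPDASA and $\rho=\chi$ for the one-sided version. Each algorithm solves (1) or determines that it is infeasible in at most*

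$$(q+1)(q+m+1)\left\lceil2(q+1)\rho^2\ln(4n\chi)\right\rceil$$

*iterations.*

The following lemma takes the place of Lemma 4.

**Lemma 7.** *Every complete iteration $k$ captures an index $i$ with $|A_i^{\mathsf T}g_k|\ge\|g_k\|/\rho$.*

**Proof:** Write $g=g_k$. Let $\eta$ be the largest value of $|A_i^{\mathsf T}g|$ over the captured indices, or zero if there are none. In both algorithms, every improving index in any $F_j$ is captured. We must show that $\|g\|\le\rho\eta$.

*Case 1 (one-sided version).* At the end of the iteration $p_j=0$, so $g$ lies in the polar cone of $K_j$. This cone is generated by $-(A_i^{\mathsf T}g)A_i$ for held $i\in F_j$ and by $\pm A_i$ for the other $i\in F_j$. By Carathéodory's theorem, $g=Aw$, where $w$ is supported on independent columns in $F_j$ and $w_iA_i^{\mathsf T}g\le0$ for held $i$. Thus

$$\|g\|^2=\sum_iw_iA_i^{\mathsf T}g\le\eta\|w\|_1\le\eta\chi\|g\| .$$

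*Case 2 (original version).* The vector $d_j=g-p_j$ is the projection of $g$ onto the range of $A_{F_j}$. So $d_0=0$, and $\|d_j\|$ is nondecreasing in $j$. A held index $i\in F_{j+1}$ entered at some step $j'\le j$. By (3), $A_i^{\mathsf T}g$ and $A_i^{\mathsf T}p_{j'}$ have opposite signs, whence

$$|A_i^{\mathsf T}g|\le|A_i^{\mathsf T}d_{j'}|\le\|d_j\| .$$

Every other $i\in F_{j+1}$ has $|A_i^{\mathsf T}g|\le\eta$. Write $d_{j+1}=Aw$ with $w$ supported on independent columns in $F_{j+1}$. Then

$$\|d_{j+1}\|^2=w^{\mathsf T}A^{\mathsf T}g\le\chi\|d_{j+1}\|\max\{\eta,\|d_j\|\}.$$

By induction, $\|d_j\|\le\chi^j\eta$. At the end of the iteration, $d_j=g$ and $j\le m$. □

**Proof of Theorem 2:** Suppose that $g_{k+q+1}$ is generated. Apply Lemma 2 to the indices supplied by Lemma 7. For some $k\le\tau<\sigma\le k+q+1$, we get

$$\|g_\tau-g_\sigma\|\ge|A_{i_\tau}^{\mathsf T}g_\tau|\ge\|g_\tau\|/\rho .$$

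On the other hand, (4) and the Cauchy–Schwarz inequality give $\|g_\tau-g_\sigma\|^2\le(q+1)(\|g_\tau\|^2-\|g_\sigma\|^2)$. Since the residual norms are nonincreasing,

$$\|g_{k+q+1}\|^2\le\Big(1-\frac1{(q+1)\rho^2}\Big)\|g_k\|^2 .$$

Lemma 3 now applies with $T=(q+1)\lceil2(q+1)\rho^2\ln(4n\chi)\rceil$. □

*Remark 6.* Suppose that $A$, before normalization, is an integer matrix with all subdeterminants at most $\Delta$ in magnitude. Then $\|A_i\|\le\sqrt m\,\Delta$, and Cramer's rule gives $|w_i|\le\Delta\|Aw\|_1$ for $w$ supported on independent columns. Hence $\chi\le m^2\Delta^2$, and the one-sided version takes a number of iterations polynomial in $m$, $n$, and $\Delta$. For fixed $m$ and $\Delta$, the original version takes $O(n^3\log n)$ iterations. We do not know whether the original version has a bound polynomial in $m$, $n$, and $\chi$.

## 4. Lower bounds

In this section the bounds are $x\ge0$ and the starting point is $\lambda_0=0$. An arc $(v,w)$ has column $e_v-e_w$ and dual constraint $\lambda_v-\lambda_w\le c_{vw}$. It is *tight* if equality holds, and *slack* otherwise.

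First consider *steepest ascent*, in which $\lambda_{k+1}=\nu_1$ and the later steps are omitted. In standard form, this is the least-squares primal-dual iteration of [1].

**Theorem 3.** *For each $r\ge1$ there is a solvable uncapacitated minimum cost flow problem, with $2r+2$ nodes and integer data of polynomial encoding length, on which steepest ascent from $\lambda_0=0$ takes at least $2^r$ iterations.*

**Proof:** View the accumulated stepsize as time, so that the iterates lie on a piecewise linear trajectory. By (2), its velocity is $g=b-Az$, where $z\ge0$ is supported on the tight arcs and

$$g_v\le g_w\ \text{ on each tight arc }(v,w),\text{ with equality if }z_{vw}>0. \tag{11}$$

These conditions determine $g$. Since flow joins only nodes of equal velocity, $g_v$ is the mean of $b$ over the nodes whose velocity is $g_v$.

A step ends exactly when a slack arc becomes tight, and we call such a time a *collision*. At a collision $g$ changes, so its norm decreases by (4), whose proof applies here. Since $g$ depends only on the set of tight arcs, there are finitely many collisions.

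We construct networks $G_r$ with $2r+1$ nodes, positive costs, and $|b_v|\le\beta_r$, having at least $2^r-1$ collisions, all in the time interval $[0,D_r]$. For now the supplies need not sum to zero, and the trajectory continues along a ray after its last collision. Let $G_0$ be one node with $b=0$, and let $\beta_0=D_0=1$.

Given $G=G_{r-1}$, write $\beta=\beta_{r-1}$ and $D=D_{r-1}$, and put $\alpha=6r\beta$ and $E=2\alpha D$. Add nodes $P$ and $Q$ with $b_P=\alpha$ and $b_Q=-3\alpha$. Add an arc $(P,v)$ of cost $E$ for every $v\in G$, and an arc $(P,Q)$ of cost $5\alpha E$. The trajectory has three stages.

*Stage 1.* The new arcs are slack on $[0,D]$, because $(\alpha+\beta)D<E$ and $4\alpha D<5\alpha E$. So all collisions of $G$ occur.

*Stage 2.* While $(P,Q)$ is slack, $g_Q=-3\alpha$, and the mean velocity over $G\cup\{P\}$ is at least $2\beta$. The set of fastest nodes has mean supply greater than $\beta$, so it contains $P$. Thus $2\beta\le g_P\le\alpha$. It follows that $(P,Q)$ first becomes tight at a time $t^*$ with $E<t^*\le5\alpha E$.

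Before $t^*$, consider the nonnegative quantity

$$\gamma=\max_{v\in G}\lambda_v-\lambda_P+E,$$

whose initial value is $E$. If $\gamma>0$, a node $v$ attaining the maximum has no tight incoming arc, since costs are positive. Hence $g_v\le b_v\le\beta$, and $\gamma$ decreases at rate at least $\beta\ge1$. So $\gamma$ reaches zero by time $E$ and stays zero until $t^*$. At time $t^*$, dual feasibility then forces $\lambda_v=\lambda_P-E$ for all $v\in G$. The nodes of $G$ are back in their initial position, up to a common translation.

*Stage 3.* After $t^*$, put flow $2\alpha$ on $(P,Q)$ and no flow on the arcs $(P,v)$, and let $G$ repeat its original trajectory, translated. Then $g_P=g_Q=-\alpha<-\beta\le g_v$ for $v\in G$. So (11) holds, and this is the actual trajectory. All collisions of $G$ occur again.

There are thus at least $2(2^{r-1}-1)+1$ collisions. We may take $\beta_r=3\alpha$ and $D_r=5\alpha E+D$, so all numbers have $O(r^2\log(2r))$ bits.

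Finally, add a node that balances the supplies, and join it to every other node in both directions at cost $(2r+2)\beta_rD_r+1$. These arcs are slack on $[0,D_r]$, so the collisions persist. The resulting problem is feasible and has positive costs. Counting the last convergence test gives at least $2^r$ iterations. □

The next example uses networks of Zadeh's type [21], in the recursive form of Disser and Skutella [6]. Unequal row weights are also used in [5] to make a least squares method follow a long path.

**Theorem 4.** *For each $r\ge1$ there is a solvable uncapacitated minimum cost flow problem, with $m=6r+2$ equations and data of polynomial encoding length, that has the following property. After one equation is multiplied by $\epsilon=1/(m2^r)$, both the LPDASA and its one-sided version take at least $2^r/3$ iterations from $\lambda_0=0$.*

**Proof:** Let $H_0$ be an arc $(S_0,T_0)$ of capacity $1$ and cost $0$. Obtain $H_r$ from $H_{r-1}$ by adding nodes $S_r,T_r$ and four arcs of capacity $U=2^{r-1}$. The arcs $(S_r,S_{r-1})$ and $(T_{r-1},T_r)$ cost $0$. The arcs $(S_r,T_{r-1})$ and $(S_{r-1},T_r)$ cost $U-\frac12$.

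Let $\psi_r(\xi)$ be the least cost of an $S_r$–$T_r$ flow of value $\xi\in[0,2^r]$. We claim that $\psi_r$ has slope $j$ on each interval $[j,j+1]$. If $y$ units pass through $H_{r-1}$, then $y\le\min\{\xi,2U-\xi\}$, this limit is attainable, and the least cost is $\psi_{r-1}(y)+(U-\frac12)(\xi-y)$. By induction this cost decreases in $y$. Hence

$$\psi_r(\xi)=\begin{cases}\psi_{r-1}(\xi),&\xi\le U,\\ \psi_{r-1}(2U-\xi)+(2U-1)(\xi-U),&\xi\ge U,\end{cases}$$

which proves the claim.

To remove the capacities, replace each arc $e=(v,w)$ of capacity $u_e$ by a node $e$ with demand $u_e$, an arc $(v,e)$ of cost $c_e$, and an arc $(w,e)$ of cost $0$, and add $u_e$ to the supply of $w$. Delete the redundant equation of $T_r$. The resulting matrix $\hat A$ is totally unimodular and has $6r+2$ rows. The equation of $S_r$ reads $\xi(x)=2^r$, where $\xi(x)$ is the outflow of $S_r$. Multiply this equation by $\epsilon$ to obtain $Ax=b$. We call $x\ge0$ a *flow* if it satisfies all the other equations.

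The flow of value zero lies in $X(0)$, and its residual has norm $1/m$. By (4), $\|g_k\|_1<1$ for all $k$.

We claim that if $z_k\in X(\lambda)$, then $X(\lambda)$ contains a flow whose value is within $1$ of $\xi(z_k)$. Consider the polytope

$$\{x\in X(\lambda):\ \lfloor\hat Az_k\rfloor\le\hat Ax\le\lceil\hat Az_k\rceil\}.$$

It is defined by a totally unimodular system with integer right side, so its vertices are integral [17, Chap. 19]. Write $z_k$ as a convex combination of them. For a row $v\ne S_r$, the vertices that violate its equation have total weight $|(g_k)_v|$. These weights sum to less than $1$, so some vertex is a flow. This proves the claim.

For dual feasible $\lambda$, every flow satisfies $c^{\mathsf T}x\ge\lambda^{\mathsf T}Ax$, with equality on $X(\lambda)$. On flows, the right side is an affine function of $\xi(x)$. So the values of the flows in $X(\lambda)$ are points where a single supporting line touches $\psi_r$, and any two of them differ by at most $1$.

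Since $z_k$ and $z_{k+1}$ both lie in $X(\lambda_{k+1})$, it follows that $|\xi(z_{k+1})-\xi(z_k)|\le3$. Likewise $\xi(z_0)\le2$. At termination $\xi(z_k)=2^r$, and therefore $k+1\ge2^r/3$. □

*Remark 7.* The matrix in Theorem 4 has at most two nonzero entries in each column, so the equal magnitude hypothesis cannot be dropped from Theorem 1. By (10) applied to $\hat A$, its condition number satisfies $\chi\le\sqrt2\,m^{3/2}/\epsilon=\sqrt2\,m^{5/2}2^r$. Hence neither algorithm in Theorem 2 has an iteration bound polynomial in $m$, $n$, and $\log\chi$.
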